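# Exact error conditions for stochastic gradient processes with decreasing matrix step sizes

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the process $X_{n+1}=X_n-A_n\nabla g(X_n)-A_nV_n$ in $\mathbb R^p$, $p\ge 2$, where $g$ is convex with a Lipschitz gradient and the positive definite matrices $A_n$ decrease but need not have a bounded condition number. Their eigenvalues lie between nonincreasing bounds $a_n$ and $b_n$, with $(na_n)$ nondecreasing and $b_n\to0$. The errors, or their weighted averages, are bounded by $\epsilon_n\downarrow0$. For each strongly convex $g$, the process converges to the solution for all such steps and errors if and only if $\epsilon_n^2\log(b_n/a_n)\to0$. For bounded trajectories and the class of convex functions with a nonempty bounded set of solutions, the exact condition for approaching this set is $\epsilon_n\log(b_n/a_n)\to0$. Without monotonicity of the steps, the logarithm must be replaced by a power. We deduce sharp matrix lemmas of Toeplitz and Kronecker type, and almost sure convergence for correlated errors satisfying a moment condition.

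*Key Words and Phrases:* Stochastic approximation, stochastic gradient, matrix step size, condition number, Kronecker lemma

*AMS 2020 Subject Classifications.* Primary: 62L20; Secondary: 90C25.

## 1 Introduction

Let $g:\mathbb R^p\to\mathbb R$ be differentiable and let $S$ be the set of solutions of $\nabla g=0$. Given positive definite matrices $A_n$ and errors $V_n$, consider

$$X_{n+1}=X_n-A_n\nabla g(X_n)-A_nV_n. \tag{1}$$

Monnez (2006) gave conditions under which $X_n$ approaches $S$. They allow nonconvex functions and correlated errors, the latter being handled through the averages

$$W_{n+1}=(I-A_n)W_n+A_nV_n,\qquad W_1=0. \tag{2}$$

His lemma 4 shows that $W_n\to0$ if $V_n\to0$ or if $\sum A_nV_n$ converges. Both this lemma and the convergence to $S$ are obtained for steps with a bounded condition number $\lambda_{\max}(A_n)/\lambda_{\min}(A_n)$.

Many matrix steps used in statistics have a different property: they decrease, being inverses or inverse square roots of growing sums of nonnegative matrices (Duchi, Hazan, Singer, 2011, Bercu, Godichon, Portier, 2020). We ask whether monotonicity can replace the bound on the condition number.

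For convex $g$ it can, up to a loss that is exactly logarithmic. Suppose for instance that the eigenvalues of $A_n$ lie between $a/n$ and $b/n^{\alpha}$, $0<\alpha<1$, and that $\|V_n\|\le\epsilon_n\downarrow0$. To guarantee convergence for arbitrary such steps one needs $\epsilon_n=O(n^{-(1-\alpha)/2})$. For decreasing steps, the exact condition is $\epsilon_n=o(1/\sqrt{\log n})$ for strongly convex functions and $\epsilon_n=o(1/\log n)$ for convex functions. We make no claim about nonconvex functions.

For scalar steps, necessary and sufficient conditions on the errors are given by Wang, Chong and Kulkarni (1996). Anderson and Moore (1976) prove a matrix Kronecker lemma under a bound on the condition number. This bound is not needed for martingale errors and predictable, square summable steps (Leluc, Portier, 2023). For biased errors, Surendran et al. (2024) work with bounds on the extreme eigenvalues of the steps; theorem 3(c) below shows that such bounds alone cannot give a logarithmic condition.

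A factor $\sqrt{\log\kappa}$, where $\kappa$ is a condition number, appears in the path length of gradient descent on a quadratic function (Gupta, Balakrishnan, Ramdas, 2021). This corresponds to a constant matrix in (2), and there the factor disappears in fixed dimension. Relaxed projections onto finitely many fixed affine subspaces also remain bounded in any order (Meshulam, 1996, Bauschke, Tung, 2025). Our logarithm is already present in the plane, and it comes from the rotation of the eigenvectors. To our knowledge, neither threshold has been obtained before.

The proof uses three known ideas: Moreau envelopes as Liapunov functions (Davis, Drusvyatskiy, 2019), weights chosen backwards from the last iterate (Shamir, Zhang, 2013, Zamani, Glineur, 2023), and the logarithm of a determinant as a potential (Lai, Wei, 1982).

We write $\|\cdot\|$ for the Euclidean and spectral norms and $d(x,S)$ for the distance to $S$. For symmetric matrices, $A\preceq B$ means that $B-A$ is nonnegative definite. If $A$ is positive definite, $|x|_A^2=\langle x,A^{-1}x\rangle$. No filtration is used, so $A_n$ may depend on present and future errors.

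## 2 Almost sure convergence theorem

### 2.1 Assumptions and theorem

**(H1a)** $g$ is convex, $\nabla g$ is $L$-Lipschitz continuous, and $S$ is nonempty and bounded.

**(H1b)** There exists $\mu>0$ such that $g(y)\ge g(x)+\langle\nabla g(x),y-x\rangle+\frac\mu2\|y-x\|^2$ for all $x,y$.

Under H1a the sublevel sets of $g$ are compact. Adding a constant, we take $\min g=0$.

**(H2a)** $A_n$ is symmetric and $a_nI\preceq A_n\preceq b_nI$. Here $0<a_n\le b_n$, the sequences $(a_n)$ and $(b_n)$ are nonincreasing, $(na_n)$ is nondecreasing, and $b_n\le 1/(2L)$ for large $n$.

**(H2b)** $A_{n+1}\preceq A_n$ for all $n$.

Put $\rho_n=b_n/a_n$. Note that $a_n\ge a_1/n$, so that $\log\rho_n=O(\log n)$.

H2a and H2b hold for $A_n=(H_1+\dots+H_n)^{-1}$ if the symmetric matrices $H_k$ satisfy $ck^{\alpha-1}I\preceq H_k\preceq CI$ with $c>0$ and $0<\alpha\le1$. One can then take $a_n=1/(Cn)$ and $b_n=1/(cn^\alpha)$.

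**(H3)** $V_n=V_n'+V_n''$, the series $\sum A_nV_n''$ converges, and

$$\|V_n'\|\le\epsilon_n,\qquad \Big\|\sum_{k\ge n}A_kV_k''\Big\|\le\epsilon_n,$$

where $(\epsilon_n)$ is nonincreasing and tends to $0$.

H3 holds if $\|V_n\|\le\epsilon_n$. It also holds if $\|W_n\|\le\epsilon_n$: take $V_n'=W_n$, so that $A_nV_n''=W_{n+1}-W_n$. The numbers $a_n,b_n,\epsilon_n$ may be random, and all conditions on random quantities are understood almost surely (a.s.).

**Theorem 1** *Assume H1a, H2a, b and H3.*

*(a) Suppose that $\epsilon_n\log\rho_n\to0$. If $(X_n)$ is bounded, then $d(X_n,S)\to0$ a.s. The sequence $(X_n)$ is bounded a.s. if moreover $\liminf_{\|x\|\to\infty}g(x)/\|x\|^2>0$, or if $\epsilon_n\log n\to0$.*

*(b) If H1b holds and $\epsilon_n^2\log\rho_n\to0$, then $X_n$ converges a.s. to the unique solution.*

For comparison, suppose that $V_n''=0$. The usual descent estimate, which does not use H2b, gives for large $n$

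$$g(X_{n+1})\le g(X_n)-\tfrac12a_n\|\nabla g(X_n)\|^2+\tfrac12b_n\epsilon_n^2 .$$

It yields convergence when $\epsilon_n^2\rho_n\to0$.

### 2.2 Lemma

The following inequality is deterministic and does not require monotone steps.

**Lemma 2** *Assume H1a. Let $m<N$ and $0<b\le1/(2L)$, and let $A_m,\dots,A_N$ be symmetric with $a_nI\preceq A_n\preceq bI$, $a_n>0$. Suppose that, for $m\le n<N$,*

$$Y_{n+1}=Y_n-A_n(\nabla g(Y_n)+U_n),\qquad \|U_n\|\le\epsilon,\qquad A_{n+1}\succeq e^{-r_n}A_n,\quad r_n\ge0 .$$

*Let $D$ bound the diameter of $\{g\le\max_{m\le n\le N}g(Y_n)\}$. Put $\mathcal E=\epsilon D+b\epsilon^2$, or $\mathcal E=\epsilon^2/(2\mu)+b\epsilon^2$ if H1b holds. Then, for $\eta>0$ and $0\le\theta\le1/b$,*

$$g(Y_N)\le(1+\eta)\big(e^{-\theta T}g(Y_m)+\theta D^2+2\mathcal E\Lambda\big), \tag{3}$$

*where*

$$T=\sum_{n=m}^{N-1}a_n,\qquad \Lambda=\log\Big(1+\frac{Lb(N-m)}{2\eta}\Big)+\sum_{n=m}^{N-1}r_n .$$

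**Proof.** For $s>0$ define

$$G(s,A,x)=\min_y\Big\{g(y)+\frac1{2s}|x-y|_A^2\Big\}.$$

Then $0\le G(s,A,x)\le g(x)$, and $G$ is a nonincreasing function of the matrix $sA$.

1) Fix $n$ and write $x=Y_n$, $x'=Y_{n+1}$, $A=A_n$, $|\cdot|=|\cdot|_A$. Let $y$ attain the minimum in $G(s+1,A,x)$. Then $g(y)\le g(x)$, so $\|x-y\|\le D$. With $\mu=0$ if H1b is not assumed, we have

$$g(x')-g(y)\le\langle\nabla g(x),x'-y\rangle+\tfrac L2\|x'-x\|^2-\tfrac\mu2\|x-y\|^2 .$$

Since $\nabla g(x)=A^{-1}(x-x')-U_n$,

$$\langle\nabla g(x),x'-y\rangle=\tfrac12|x-y|^2-\tfrac12|x'-y|^2-\tfrac12|x-x'|^2+\langle U_n,y-x'\rangle .$$

Moreover,

$$\tfrac12|x-x'|^2-\tfrac L2\|x-x'\|^2\ge\tfrac1{4b}\|x-x'\|^2,$$

$$\langle U_n,y-x'\rangle\le\epsilon\|x-y\|+b\epsilon^2+\tfrac1{4b}\|x-x'\|^2 .$$

As $\epsilon\|x-y\|-\frac\mu2\|x-y\|^2+b\epsilon^2\le\mathcal E$, these relations give

$$g(x')+\tfrac12|x'-y|^2\le g(y)+\tfrac12|x-y|^2+\mathcal E .$$

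Now $G(s,A,x')\le g(x')$ and $sG(s,A,x')\le sg(y)+\frac12|x'-y|^2$. Add these two inequalities, use the preceding one and divide by $s+1$:

$$G(s,A,x')\le G(s+1,A,x)+\frac{\mathcal E}{s+1}. \tag{4}$$

2) Let $\bar y$ attain the minimum in $G(s+\frac12,A,x)$, let $x^*\in S$, and let $0\le\tau\le1$. The point $w=(1-\tau)\bar y+\tau x^*$ satisfies $g(w)\le(1-\tau)g(\bar y)$. By the Cauchy-Schwarz inequality,

$$\frac{|x-w|^2}{s+1}\le\frac{(1-\tau)^2|x-\bar y|^2}{s+1/2}+\frac{\tau^2|x-x^*|^2}{1/2}.$$

Therefore

$$G(s+1,A,x)\le(1-\tau)\,G(s+\tfrac12,A,x)+\tau^2D^2/a_n. \tag{5}$$

3) Define backwards

$$s_N=\frac{\eta}{Lb},\qquad s_n=e^{-r_n}s_{n+1}+\tfrac12,$$

and put $G_n=G(s_n,A_n,Y_n)$. Since $s_{n+1}A_{n+1}\succeq(s_n-\frac12)A_n$, we have $G_{n+1}\le G(s_n-\frac12,A_n,Y_{n+1})$. Apply (4) and (5) with $s=s_n-\frac12$ and $\tau=\theta a_n$:

$$G_{n+1}\le(1-\theta a_n)G_n+\theta a_n\cdot\theta D^2+\mathcal E/s_n .$$

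By iteration,

$$G_N\le e^{-\theta T}g(Y_m)+\theta D^2+\mathcal E\sum_{n=m}^{N-1}\frac1{s_n}.$$

Furthermore,

$$\frac1{2s_n}\le\log\frac{s_n}{s_n-1/2}=\log s_n-\log s_{n+1}+r_n,$$

and $s_m\le s_N+(N-m)/2$. Thus $\sum_{n=m}^{N-1}1/s_n\le2\Lambda$.

4) Since $g\ge0$, we have $\|\nabla g(y)\|^2\le2Lg(y)$. Hence, for all $x,y$,

$$g(x)\le\Big(\sqrt{g(y)}+\sqrt{L/2}\,\|x-y\|\Big)^2\le(1+sLb)\Big(g(y)+\frac{\|x-y\|^2}{2sb}\Big).$$

Taking $s=s_N$ and using $A_N\preceq bI$, we get $g(Y_N)\le(1+\eta)G_N$. This proves (3). ■

### 2.3 Proof of the theorem

**Proof.** We work on one trajectory for which the assumptions hold. Put $Y_n=X_n-\sum_{k\ge n}A_kV_k''$. Then $\|Y_n-X_n\|\le\epsilon_n$, and

$$Y_{n+1}=Y_n-A_n(\nabla g(Y_n)+U_n),\qquad U_n=V_n'+\nabla g(X_n)-\nabla g(Y_n),$$

with $\|U_n\|\le(1+L)\epsilon_n$. It suffices to prove that $g(Y_n)\to0$.

By H2b the eigenvalues of $A_n^{-1}A_{n+1}$ lie in $(0,1]$, so the smallest is at least their product. For large $m$, lemma 2 therefore applies with $b=b_m$, $\epsilon=(1+L)\epsilon_m$ and $r_n=\log\det A_n-\log\det A_{n+1}$. We then have

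$$\sum_{n=m}^{N-1}r_n\le p\log(b_m/a_N). \tag{6}$$

Let $\Gamma_N=1+\max_{n\le N}g(Y_n)$, and let $D_N$ be the diameter of $\{g\le\Gamma_N\}$.

1) Fix $T_0>0$. For large $N$, let $m<N$ be the largest integer such that $T=\sum_{n=m}^{N-1}a_n\ge T_0$. Then $m\to\infty$ with $N$, and

$$a_1\log(N/m)\le T\le T_0+a_1 .$$

Thus $N/m$ is bounded, and so is $a_m/a_N\le N/m$. Also $(N-m)a_N\le T$. Both $b_m/a_N$ and $b_m(N-m)$ are therefore $O(\rho_m)$. With $\eta=1$, (6) gives $\Lambda=O(1+\log\rho_m)$.

It follows that $\mathcal E\Lambda=o(1)(1+D_N)$ in case (a) and $\mathcal E\Lambda=o(1)$ in case (b). In both cases, for fixed $T_0$ and $0<\theta\le2L$,

$$g(Y_N)\le2e^{-\theta T_0}\Gamma_N+2\theta D_N^2+o(1)(1+D_N). \tag{7}$$

If $(Y_n)$ is bounded, let $N\to\infty$, then $T_0\to\infty$, then $\theta\to0$. This gives $g(Y_N)\to0$. It remains to prove the assertions of boundedness.

2) Suppose that $\liminf g(x)/\|x\|^2>0$, which is the case under H1b. Then $D_N^2=O(\Gamma_N)$. Choosing $\theta$ small and then $T_0$ large in (7), we obtain $g(Y_N)\le\Gamma_N/2$ for large $N$. Hence $(\Gamma_N)$ is bounded.

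3) Suppose that $\epsilon_n\log n\to0$. By H1a, $g$ grows at least linearly at infinity, so $D_N=O(\Gamma_N)$. For $m<N\le m^2$, take $\eta=1/m$. By (6), $\Lambda=O(\log m)$, and (3) becomes

$$g(Y_N)\le\Big(1+\frac1m\Big)\big(e^{-\theta T}g(Y_m)+\theta D_N^2+o(1)\Gamma_N\big), \tag{8}$$

uniformly in $N$ as $m\to\infty$.

With $\theta=0$, this gives $\Gamma_{m^2}\le(1+o(1))\Gamma_m$. Iterating along $m=2^{2^k}$, we get $\Gamma_N=O((\log N)^{1/8})$.

Now use (8) with $m=\lceil\sqrt N\rceil$ and $\theta=(\log N)^{-1/2}$. For large $N$ we have $T\ge\frac{a_1}3\log N$, so the first two terms in the last parenthesis tend to $0$. Thus $g(Y_N)\le o(1)\Gamma_N$, and $(\Gamma_N)$ is bounded. ■

## 3 Optimality theorem

In this section and the next, $p\ge2$ and $(a_n)$, $(b_n)$, $(\epsilon_n)$ are given deterministic sequences as in H2a and H3, with $b_n\to0$.

**Theorem 3** *In each of the following cases there exist deterministic steps satisfying H2a, and errors with $\|V_n\|\le\epsilon_n$, such that the process (1) started at a solution is bounded and $d(X_n,S)\not\to0$.*

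*(a) $\epsilon_n\log\rho_n\not\to0$ and $g(x)=\frac12d(x,S)^2$, where $S$ is the closed unit ball of $\mathbb R^{p-1}\times\{0\}$.*

*(b) $\epsilon_n^2\log\rho_n\not\to0$ and $g$ is any function satisfying H1a, b.*

*(c) $(\epsilon_n^2\rho_n)$ is unbounded and $g$ is any function satisfying H1a, b.*

*In cases (a) and (b) the steps also satisfy H2b.*

The errors will move the process back and forth in a direction where the step is large. At each reversal the matrix is tilted the other way, so that both movements go uphill. Keeping the matrices decreasing costs a constant factor per reversal, which allows about $\log\rho_n$ reversals.

**Proof.** After a translation, $0\in S$ and $X_1=0$. Write $x=(y,z)\in\mathbb R^{p-1}\times\mathbb R$ and $\nabla g=(g_y,g_z)$. In all cases $d(x,S)\ge|z|$. Let $\epsilon>0$ be small.

In case (a), put $\phi=0$ and $t=1/2$. In cases (b) and (c), put $t=\epsilon/(8L)$ and let $\phi(z)$ minimize $g(\cdot,z)$. Then $\phi(0)=0$, and $\phi$ is $L/\mu$-Lipschitz because

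$$\mu\|\phi(z)-\phi(z')\|\le\|g_y(\phi(z),z')\|\le L|z-z'| .$$

In all cases there exists $z^*>0$, independent of small $\epsilon$, such that

$$\|g_y\|\le\epsilon/4,\quad |g_z|\le1/32\qquad\text{on } R=\{\|y-\phi(z)\|\le2t,\ |z|\le z^*\}. \tag{9}$$

1) *The matrices.* Fix a unit vector $u\in\mathbb R^{p-1}$ and, for $\sigma=\pm1$, define

$$M_\sigma=\begin{pmatrix}I&\sigma\epsilon u\\ \sigma\epsilon u^{T}&2\epsilon^2\end{pmatrix}.$$

We have $M_\sigma=\Delta C_\sigma\Delta$, where $\Delta=\mathrm{diag}(I,\epsilon)$ and the eigenvalues of $C_\sigma$ belong to $\{1,(3\pm\sqrt5)/2\}\subset[3/8,3]$. Hence

$$\tfrac38\epsilon^2I\preceq M_\sigma\preceq3I,\qquad \tfrac18M_{-\sigma}\preceq M_\sigma. \tag{10}$$

A step of (1) with matrix $\lambda M_\sigma$ and error $(v,0)$ has increments

$$\delta y=-\lambda(g_y+v+\sigma\epsilon g_zu),\qquad \delta z=\sigma\epsilon\langle u,\delta y\rangle-\lambda\epsilon^2g_z. \tag{11}$$

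By (9), at a point of $R$ any increment with $\|\delta y\|\le\lambda\epsilon/2$ is produced by an error with $\|v\|\le\epsilon$.

2) *A run.* Suppose that $\lambda\epsilon\le t$, and start from a point $(y_0,z_0)$ with

$$\|y_0-\phi(z_0)\|\le3t/2,\qquad|z_0|\le z^*/2. \tag{12}$$

A run with parameters $(\lambda,\sigma)$ uses the matrix $\lambda M_\sigma$ to move $y$ to $\phi(z_0)+\sigma tu$ in

$$K=\Big\lceil\frac{5t}{\lambda\epsilon}\Big\rceil\le\frac{6t}{\lambda\epsilon}$$

equal increments. The distance covered is at most $5t/2$, so each increment has norm at most $\lambda\epsilon/2$.

We check by induction that the run stays in $R$. As long as the earlier points are in $R$, (9) and (11) give

$$|z-z_0|\le\tfrac52\epsilon t+\tfrac6{32}\epsilon t\le3\epsilon t .$$

For small $\epsilon$ this implies $|z|\le z^*$ and $\|\phi(z)-\phi(z_0)\|\le t/2$. Since $\|y-\phi(z_0)\|\le3t/2$ along the segment, the new point is in $R$.

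The last point satisfies $\|y-\phi(z)-\sigma tu\|\le t/2$, hence the first condition of (12). If a run of sign $\sigma$ follows a run of sign $-\sigma$, then $\sigma\langle u,y\rangle$ increases by at least $3t/2$ during it. By (11), $z$ then increases by at least

$$\tfrac32\epsilon t-\tfrac6{32}\epsilon t\ge\epsilon t. \tag{13}$$

3) *A phase, in cases (a) and (b).* Put $\gamma=1$ in case (a) and $\gamma=2$ in case (b), so that $\epsilon t$ is a constant multiple of $\epsilon^\gamma$. There exist $c>0$ and an infinite set $\mathcal N$ on which $\epsilon_n^\gamma\log\rho_n\ge c$. All limits below are taken along $\mathcal N$. Write $\epsilon=\epsilon_n$ and $\rho=\rho_n$. Then $\rho\to\infty$ and $\epsilon\ge c/\log\rho$ for large $n$.

The phase attached to $n$ begins at time $\lceil n/2\rceil$, from a point satisfying (12) with $z_0=o(1)$. It consists of runs with parameters $(\lambda_j,(-1)^j)$, where

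$$\lambda_j=8^{-j}b_n/3,\qquad 1\le j\le J=\lfloor\log\rho/\log64\rfloor .$$

We stop earlier if a run ends with $z>z^*/2$. The condition $\lambda_j\epsilon\le t$ holds for large $n$ because $b_n\to0$. By (13), the phase ends with

$$z\ge\min\{z^*/2,\ (J-1)\epsilon t-o(1)\}\ge c',$$

where $c'>0$ does not depend on $n$.

Since $\lambda_J\ge a_n\sqrt\rho/3$ and $na_n\ge a_1$, the duration of the phase is at most

$$\frac{7t}{\lambda_J\epsilon}=O\Big(\frac{n}{\epsilon\sqrt\rho}\Big)=o(n).$$

So it ends before time $n$, and its errors are admissible because $(\epsilon_k)$ is nonincreasing.

By (10), its matrices decrease, are at most $b_nI$, and are at least $\frac18\epsilon^2\sqrt\rho\,a_nI\succeq2a_nI$ for large $n$. They satisfy H2a, since $a_k\le2a_n$ and $b_k\ge b_n$ for $n/2\le k\le n$.

4) *Joining the phases.* Outside the phases take $V_k=0$. Before the first phase take $A_k=b_kI$, so that the process stays at $0$. After the phase attached to $n'$ take

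$$A_k=\min(2a_{n'},b_k)\,I .$$

Attach the next phase to an $n\in\mathcal N$ with $n\ge4n'$ and $b_n\le2a_{n'}$, as large as the estimates require. Then H2a and H2b hold for the whole sequence.

Between the two phases there are at least $n/4$ exact gradient steps with scalar gains in $[b_n,1/L]$, and $nb_n\ge a_1\rho$. In case (a), these steps leave $y$ unchanged and multiply $z$ by at most $e^{-a_1\rho/4}$. In case (b), they multiply $\|x\|$ by at most $e^{-\mu a_1\rho/4}=o(\epsilon)$. In both cases the next phase can start as required in 3). The process is bounded and $z\ge c'$ infinitely often.

5) *Case (c).* Choose $\mathcal N$ along which $\epsilon_n^2\rho_n\to\infty$. In the phase attached to $n$, use runs of alternating signs, all with $\lambda=b_n/3$, until $z>z^*/2$. By (10), the matrices lie between $\frac18\epsilon^2\rho\,a_nI\succeq2a_nI$ and $b_nI$.

By (13), $O(1/(\epsilon t))$ runs suffice. Their total duration is

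$$O\Big(\frac1{\epsilon^2b_n}\Big)=O\Big(\frac n{\epsilon^2\rho}\Big)=o(n).$$

Between the phases take $A_k=b_kI$ and $V_k=0$. The contraction in 4) still applies, because $\epsilon\ge\rho^{-1/2}$ for large $n$. ■

## 4 Convergence lemma of $W_n$

The two theorems determine when the averages (2) tend to $0$ for decreasing steps.

**Lemma 4** *The following statements are equivalent.*

*(i) $\epsilon_n^2\log\rho_n\to0$.*

*(ii) $W_n\to0$ whenever the steps satisfy H2a, b and $\|V_n\|\le\epsilon_n$ for all $n$.*

*(iii) $W_n\to0$ whenever the steps satisfy H2a, b, the series $\sum A_nV_n$ converges, and $\|\sum_{k\ge n}A_kV_k\|\le\epsilon_n$ for all $n$.*

**Proof.** For $g(x)=\frac12\|x\|^2$ and $X_1=0$ we have $X_n=-W_n$. By theorem 1(b), (i) implies (ii) and (iii).

If (i) fails, theorem 3(b) gives steps and errors contradicting (ii), with $V_1=0$. Put $\tilde V_n=A_n^{-1}(V_n-V_{n+1})$, so that $\sum_{k\ge n}A_k\tilde V_k=V_n$. The averages $\tilde W_n$ of these new errors satisfy

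$$\tilde W_{n+1}+V_{n+1}=(I-A_n)(\tilde W_n+V_n)+A_nV_n .$$

Hence $\tilde W_n=W_n-V_n\not\to0$, and (iii) fails. ■

In particular, the bound on the condition number cannot simply be removed from lemma 4(b) of Monnez (2006), even for decreasing steps.

## 5 Corollary

Write $V_n=B_n+Z_n$, where $B_n$ represents a bias, and suppose:

**(H4)** There exist constants $q>1$, $h\in[1/q,1)$ and $C$ such that, for all $m\ge0$ and $k\ge1$,

$$E\|Z_{m+1}+\dots+Z_{m+k}\|^q\le Ck^{qh}.$$

H4 holds with $h=1/2$ for martingale differences bounded in $L^q$, $q\ge2$. It holds with $q=2$ and $h=1/2$ for centered stationary sequences with absolutely summable covariances. Values $h>1/2$ allow long range dependence.

**Corollary 5** *Assume H1a, H2b and H4. Suppose that the $A_n$ are symmetric and that a.s.*

$$an^{-1}I\preceq A_n\preceq bn^{-\alpha}I,$$

*where $a,b$ are positive random variables, $\alpha\le1$ is a constant, and $\alpha(1+q(1-h))>1$. If $B_n\log n\to0$ a.s., then $d(X_n,S)\to0$ a.s. Under H1b it suffices that $B_n\sqrt{\log n}\to0$ a.s.*

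**Proof.** Define $n_1=1$, $k_j=\lceil n_j^\alpha\rceil$ and $n_{j+1}=n_j+k_j\le2n_j$. Put

$$P_j=\max_{1\le k\le k_j}\|Z_{n_j}+\dots+Z_{n_j+k-1}\| .$$

Each of these partial sums splits into sums over dyadic subintervals of the block with distinct lengths. There are at most $k_j2^{-i}$ such intervals of length $2^i\le k_j$. By H4, the largest of the corresponding sums has $L^q$ norm at most

$$C^{1/q}(k_j2^{-i})^{1/q}2^{ih}\le C^{1/q}k_j^h .$$

Thus $EP_j^q\le C(1+\log_2k_j)^qk_j^{qh}$. By Markov's inequality, for $\delta>0$ small enough and some constant $C'$,

$$\sum_j\Pr(P_j>k_jn_j^{-\delta})\le C'\sum_n(1+\log n)^q\,n^{q\delta-\alpha(1+q(1-h))}<\infty .$$

Hence a.s. $P_j\le k_jn_j^{-\delta}$ for large $j$.

Let $\bar Z_n$ be the mean of the $Z_k$ over the block $[n_j,n_{j+1})$ containing $n$, and let $Q_n=\sum_{k<n}(Z_k-\bar Z_k)$. Then a.s. $\bar Z_n=O(n^{-\delta})$ and $Q_n=O(n^{\alpha-\delta})$. Summation by parts gives

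$$\sum_{k=n}^NA_k(Z_k-\bar Z_k)=A_NQ_{N+1}-A_nQ_n+\sum_{k=n+1}^N(A_{k-1}-A_k)Q_k .$$

By H2b,

$$\sum_{k=m+1}^{2m}\|A_{k-1}-A_k\|\le\operatorname{tr}A_m\le pbm^{-\alpha}.$$

Summing over $m=n,2n,4n,\dots$, we find that the series $\sum A_k(Z_k-\bar Z_k)$ converges, with remainders $O(n^{-\delta})$.

So H3 holds with $V_n'=B_n+\bar Z_n$, $V_n''=Z_n-\bar Z_n$ and $\epsilon_n=\sup_{k\ge n}\|B_k\|+C''n^{-\delta}$, where $C''$ is a.s. finite. Theorem 1 applies. ■

For $h=1/2$, the condition on $\alpha$ reads $\alpha>2/(q+2)$. This is the classical condition $\sum b_n^{1+q/2}<\infty$ for scalar steps (Métivier, Priouret, 1987). Here it is sufficient although the condition number may grow like $n^{1-\alpha}$, the errors may be correlated, and the steps need not be predictable.
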